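\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\title[Nonlinear waves and DNN]{Approximation of nonlinear waves by deep neural networks: A short proof without branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
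We give a short proof of a theorem of Mu\~noz and Valenzuela on the equation $\partial_{tt}U-\Delta U=c(t,x)U^p$ in dimensions $d=1,2,3$: if ReLU networks approximate the data at polynomial cost, then they approximate the solution at polynomial cost, uniformly inside the light cone. We freeze the nonlinearity in Duhamel's formula, sample the resulting linear expression, and take a maximum over a grid. The proof needs no branching process and no multiplication of networks, and it treats all $p$ together. It applies to every bounded solution and every locally Lipschitz nonlinearity.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Approximation of waves via DNN}

Every continuous function on a compact subset of $\R^d$ is a uniform limit of deep neural networks (DNNs), but this says nothing about their size. For a partial differential equation one asks whether a polynomial bound on the cost of approximating the data passes to the solution. Monte Carlo representations give such results for semilinear heat equations \cite{HJKN20} and, in the uniform norm, for linear heat and elliptic problems \cite{GGJKS22,BCLPZ22}. For dispersive and wave models there are also error estimates for physics informed networks \cite{BKMM21,LBK24}.

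\medskip

Mu\~noz and Valenzuela \cite[Theorem 4.4]{MV24} answered this question for waves with a power nonlinearity. They start from the branching representation of Henry-Labord\`ere and Touzi \cite{HLT21}, recently revisited by Chan and Privault \cite{CP26}. Their proof computes the law of the number of branchings, bounds two moments of the weight of a random tree through convolution recurrences, and builds networks for products with arbitrarily many factors. The cases $p=0$, $p=1$ and $p\geq2$ are treated separately, and the last one needs a smallness condition to sum the resulting series. We know of no other proof of their theorem.

\medskip

Here Duhamel's formula is not iterated at all. The argument has three parts.
\begin{enumerate}
\item \emph{Freezing.} In the formula for $U(t,x)$, we read the nonlinear factor on the backward cone of a fixed point $y$ instead of $x$. By the energy estimate, the error is $O(|x-y|^{1/2})$. As a function of $x$, the frozen formula is a weighted average of translates of the data.
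\item \emph{Sampling.} We replace the data by their networks and the average by a finite sum $\phi_y(x)$.
\item \emph{Gluing.} The network is $\max_y\big(\phi_y(x)-\delta^{-1}|x-y|_1\big)$, where $y$ runs over a grid of mesh $\delta^2$.
\end{enumerate}

Each tool is classical, and we prove the versions we use. For the energy estimate, the trace inequality and the method of descent, see \cite{Eva10}. Sampling Kirchhoff's formula to obtain a network is the idea of the linear case in \cite{MV24}. To make the sampling uniform in $x$ we use symmetrization \cite{VC71}, a count of activation patterns in the spirit of \cite{GJ95}, and the maximal inequality often called Massart's lemma \cite{Mas00}. This way of obtaining sup-norm bounds for networks goes back to \cite{Bar92,YSW95}; see also \cite{GS08}. The gluing formula is McShane's \cite{McS34}, with functions in place of constants. Its usual form is standard for ReLU networks \cite[Section 4.2]{JKW23}. Our contribution is the freezing step, which makes these tools sufficient for the nonlinear problem.

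\subsection{Setting}

Fix $d\in\{1,2,3\}$ and $T>0$. Let $f:\R^d\to\R$ and $c:[0,T]\times\R^d\to\R$ be bounded and continuous, and let $G:\R\to\R$ be locally Lipschitz. We study
\begin{equation}\label{eq:wave}
\begin{cases}
\partial_{tt}U-\Delta U=c(t,x)\,G(U) & \hbox{in }[0,T]\times\R^d,\\
U(0,\cdot)=0,\quad \partial_tU(0,\cdot)=f & \hbox{in }\R^d.
\end{cases}
\end{equation}
The model of \cite{MV24} is $G(u)=u^p$ with $p\in\{0,1,2,\dots\}$. The fundamental solution at time $r>0$ is the measure
\begin{equation}\label{eq:g}
g_r(dz)=\begin{cases}
\frac12\,1_{\{|z|<r\}}\,dz, & d=1,\\
(2\pi)^{-1}(r^2-|z|^2)^{-1/2}\,1_{\{|z|<r\}}\,dz, & d=2,\\
(4\pi r)^{-1}\times\hbox{surface measure on }\{|z|=r\}, & d=3,
\end{cases}
\end{equation}
and $g_0=0$. As in \cite{HLT21,MV24}, a \emph{solution} is a bounded continuous function $U$ on $[0,T]\times\R^d$ that satisfies Duhamel's formula
\begin{equation}\label{eq:duhamel}
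U(t)=g_t*f+\int_0^t g_r*F(t-r)\,dr,\qquad F:=c\,G(U).
\end{equation}
For every solution there is a number $K\geq1$ such that
\begin{equation}\label{eq:K}
T\|f\|_\infty\leq K,\qquad T^2\|c\|_\infty\leq K,\qquad |G(a)|\leq K,\qquad |G(a)-G(b)|\leq K|a-b|
\end{equation}
whenever $|a|,|b|\leq\|U\|_\infty$. Our estimates depend on $U$ and $G$ only through $K$.

\section{Representation of waves}

\subsection{Duhamel's formula as an expectation}

Throughout, $Z$ is a uniform random point of the unit sphere $\Sph\subset\R^3$. If $d=3$, then $(g_r*h)(x)=r\,\E\,h(x+rZ)$. With $\tau$ uniform on $[0,t]$ and independent of $Z$, formula \eqref{eq:duhamel} becomes
\begin{equation}\label{eq:rep}
U(t,x)=t\,\E\Big[f(x+tZ)+\tau\,G\big(U(t-\tau,x+\tau Z)\big)\,c(t-\tau,x+\tau Z)\Big].
\end{equation}

\begin{remark}[Descent and scaling]\label{rem:reduction}
The first $d$ coordinates of $Z$ have law $g_1$ in each case of \eqref{eq:g}. Hence a solution in dimension $d<3$ is also a solution in dimension $3$, if $f$, $c$ and $U$ are taken to be constant in the extra variables. Moreover, $U(T\cdot,T\cdot)$ is a solution on the time interval $[0,1]$, with data $Tf(T\cdot)$ and $T^2c(T\cdot,T\cdot)$. Both operations preserve \eqref{eq:K}.
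\end{remark}

\subsection{Power nonlinearities}

In \cite{MV24}, $U$ is defined as the expectation of a functional of a branching process, and it is a standing hypothesis that \cite[Theorem 3.2]{HLT21} applies. That theorem says that this expectation is a solution in the above sense. We use it only to identify the function considered in \cite{MV24}. For small data or short times, existence is elementary.

\begin{lemma}[No blow-up]\label{lem:small}
Let $G(u)=u^p$, $p\in\{0,1,2,\dots\}$, and suppose that
\begin{equation}\label{eq:small}
T\|f\|_\infty+T^2\|c\|_\infty\leq\tfrac12 .
\end{equation}
Then \eqref{eq:wave} has exactly one solution. It satisfies $\|U\|_\infty\leq\frac12$, and \eqref{eq:K} holds with $K=1$.
\end{lemma}

\begin{proof}
On $[-\frac12,\frac12]$ we have $|G|\leq1$ and $|G'|\leq p2^{1-p}\leq1$. Since $g_r$ has mass $r$, the right side of \eqref{eq:duhamel} maps the bounded continuous functions with $\|U\|_\infty\leq\frac12$ to themselves, with Lipschitz constant at most $T^2\|c\|_\infty/2\leq\frac14$. Its fixed point is a solution. Any two solutions satisfy $\|(U_1-U_2)(t)\|_\infty\leq C\int_0^t\|(U_1-U_2)(s)\|_\infty\,ds$, so they agree by Gr\"onwall's lemma.
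\end{proof}

\section{Nonlinear waves: the freezing mechanism}

The next lemma will allow us to replace $x$ by a nearby point $y$ in the factor $G(U)$ of \eqref{eq:rep}. It requires no modulus of continuity for $f$ or $c$. Put $Q:=[-1,1]^3$.

\begin{lemma}[Freezing]\label{lem:freeze}
Let $d=3$, $T=1$, and let $U$ be a solution satisfying \eqref{eq:K}. There is $C=C(K)$ such that, for all $r,s\in[0,1]$ and $x,y\in Q$,
\[
r\,\E\,\big|U(s,x+rZ)-U(s,y+rZ)\big|\leq C\,|x-y|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\chi:\R^3\to[0,1]$ be continuous, equal to $1$ for $|z|\leq4$ and to $0$ for $|z|\geq5$. Set
\[
v:=g_s*(\chi f)+\int_0^s g_\rho*\big(\chi F(s-\rho)\big)\,d\rho .
\]
This function is continuous and compactly supported. By \eqref{eq:duhamel} it equals $U(s)$ on $\{|z|\leq3\}$, which contains $x+rZ$ and $y+rZ$. The Fourier transform of $g_\rho$ is $\sin(\rho|\xi|)/|\xi|$, so Plancherel's theorem gives the energy estimate
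\[
\|\nabla v\|_{L^2}\leq\|\chi f\|_{L^2}+\int_0^s\|\chi F(s-\rho)\|_{L^2}\,d\rho\leq C .
\]
Therefore $w:=v(x+\cdot)-v(y+\cdot)$ satisfies $\|w\|_{L^2}\leq C|x-y|$ and $\|\nabla w\|_{L^2}\leq 2C$.

For any $h\in C^1_c(\R^3)$ and $\omega\in\Sph$,
\[
r^2h(r\omega)^2=-r^2\int_r^\infty\partial_\rho\big[h(\rho\omega)^2\big]\,d\rho\leq2\int_r^\infty|h(\rho\omega)|\,|\nabla h(\rho\omega)|\,\rho^2\,d\rho .
\]
Integration in $\omega$ yields $4\pi r^2\,\E[h(rZ)^2]\leq2\|h\|_{L^2}\|\nabla h\|_{L^2}$. This also holds for $h=w$, because the mollifications of $w$ converge uniformly and in $H^1$. Hence $(r\,\E|w(rZ)|)^2\leq r^2\,\E[w(rZ)^2]\leq C^2|x-y|$.
\end{proof}

\begin{remark}[On the lack of pointwise regularity]
If $U(t)$ were H\"older continuous, interpolation on a grid would prove the theorem. This can fail for $d=3$, even for a free wave. Let $\theta(a)=1/\log(e+1/a)$, $\theta(0)=0$, and $f(x)=\theta\big(\big||x|^2-1\big|\big)$. Then
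\[
(g_1*f)(0)=0,\qquad (g_1*f)(x)\geq\tfrac14\theta(|x|),
\]
since $2x\cdot Z\geq|x|$ with probability $\frac14$ when $x\neq0$. Yet $f$ is an admissible datum in Assumptions \ref{ass} below. Indeed, $O(1/\varepsilon)$ parameters suffice to approximate the monotone function $\theta$ within $\varepsilon$, and $|x|^2$ within $e^{-1/\varepsilon}$ on a bounded set \cite[Proposition 2]{Yar17}. This remark is not used later.
\end{remark}

\section{Main results}

We write $\cR(\Phi)$, $\cP(\Phi)$ and $\cH(\Phi)$ for the realization, the number of nonzero parameters and the number of hidden layers of a ReLU network $\Phi$ (Definition \ref{def:NN}). Realizations are always continuous. The following hypotheses are items (a)--(d) of \cite[Assumptions 4.1]{MV24}.

\begin{assumptions}\label{ass}
Let $B>0$, $\alpha\geq2$, $\beta\geq0$ and $p\in\{0,1,2,\dots\}$. For each $\varepsilon\in(0,1]$ there are networks $\Phi_{f,\varepsilon}$ and $\Phi_{c,\varepsilon}$ with the following properties.
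\begin{enumerate}
\item[(i)] Accuracy: for $|x|\leq2T$ and $s\in[0,T]$,
\[
|f(x)-\cR(\Phi_{f,\varepsilon})(x)|\leq\varepsilon,\qquad |c(s,x)-\cR(\Phi_{c,\varepsilon})(s,x)|\leq\varepsilon .
\]
\item[(ii)] Cost: both networks satisfy $\cP\leq Bd^p\varepsilon^{-\alpha}$ and $\cH\leq Bd^p\varepsilon^{-\beta}$.
\end{enumerate}
\end{assumptions}

\begin{theorem}[Universal approximation of bounded waves]\label{thm:main}
Let $U$ be a solution of \eqref{eq:wave}, let $K$ satisfy \eqref{eq:K}, and let Assumptions \ref{ass} hold. There is $\widetilde B=\widetilde B(B,T,\alpha,\beta,K)$ such that, for all $t\in[0,T]$ and $\varepsilon\in(0,1]$, some network $\Phi$ has the following properties.
\begin{enumerate}
\item Uniform approximation:
\begin{equation}\label{eq:error}
\sup_{|x|\leq T}|U(t,x)-\cR(\Phi)(x)|\leq\varepsilon .
\end{equation}
\item Polynomial cost:
\begin{equation}\label{eq:cost}
\cP(\Phi)\leq\widetilde B\,d^{2p}\varepsilon^{-2\alpha-8},\qquad \cH(\Phi)\leq\widetilde B\big(d^p\varepsilon^{-\beta}+\log(2/\varepsilon)\big).
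\end{equation}
\end{enumerate}
\end{theorem}

The remaining hypothesis of \cite{MV24}, item (e), asks that $\|f\|_\infty+\|c\|_\infty<\delta_0$ or $T<\delta_0$, with an unspecified threshold $\delta_0$. Either alternative gives \eqref{eq:small} when $\delta_0$ is small. The corollary below covers larger thresholds as well.

\begin{cor}[The theorem of Mu\~noz and Valenzuela]\label{cor:MV}
Let $G(u)=u^p$, let Assumptions \ref{ass} hold, and let $U$ be a solution, for instance the one given by the branching representation. Put $\eta=\max\{2p,2\alpha+8\}$ and $\gamma=\max\{p,\beta,1\}$. For all $t\in[0,T]$ and $\varepsilon\in(0,1]$ there is a network $\Phi$ with
\[
\|U(t)-\cR(\Phi)\|_{L^\infty(B(0,t))}\leq\varepsilon,\qquad \cP(\Phi)\leq\widetilde Bd^\eta\varepsilon^{-\eta},\qquad \cH(\Phi)\leq\widetilde Bd^\gamma\varepsilon^{-\gamma},
\]
where $\widetilde B=\widetilde B(B,T,\alpha,\beta,K)$. Under \eqref{eq:small}, the solution exists and is bounded on $[0,T]\times\R^d$, and $\widetilde B$ depends only on $B,T,\alpha,\beta$.
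\end{cor}

\begin{proof}
Use Theorem \ref{thm:main}, the inequality $\log(2/\varepsilon)\leq1/\varepsilon$, and Lemma \ref{lem:small}.
\end{proof}

\begin{remark}[On the uniform norm and the exponent]
In \cite{MV24} the Monte Carlo error is estimated in mean square at each fixed $x$. The supremum over $x$ then appears (Appendix C, Step 5, and Appendix D, Step 6) without an argument that we could locate. Some argument is needed, especially as the weights of the data networks are unrestricted. In our proof this is Lemma \ref{lem:sample}. It takes $O(\varepsilon^{-\alpha-2})$ samples, against $O(\varepsilon^{-2})$ in \cite{MV24}, and our grid costs a further factor $\varepsilon^{-6}$. For $\beta\leq\alpha$ our exponent $2\alpha+8$ is thus larger than the value $2+\max\{\alpha,\beta,7\}$ reached in the computations there. The statement of \cite[Theorem 4.4]{MV24} does not prescribe the exponent.
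\end{remark}

The proof of Theorem \ref{thm:main} is organized as follows. Appendix \ref{app:DNN} contains two elementary facts on networks and the sampling lemma. Appendix \ref{app:proof} combines them with Lemma \ref{lem:freeze}.

\medskip

The method has two limitations. Some weights of our network are computed from values of $U$, so the proof gives existence and not a numerical scheme. The grid is affordable only because the dimension is bounded. We do not address dimensions $d\geq4$, which \cite{MV24} leaves open, or the best exponent in \eqref{eq:cost}.

\appendix

\section*{Supplementary Material}

\section{Deep Neural Networks: A review and a sampling lemma}\label{app:DNN}

\subsection{Neural Network setting}

Let $\sigma(a)=\max\{a,0\}$, applied to vectors entry by entry.

\begin{definition}\label{def:NN}
A network $\Phi$ with $\cH(\Phi)=\ell\geq1$ hidden layers is a list of affine maps $A_i(z)=W_iz+b_i$, $1\leq i\leq\ell+1$, of compatible dimensions. Its realization is
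\[
\cR(\Phi)=A_{\ell+1}\circ\sigma\circ A_\ell\circ\dots\circ\sigma\circ A_1,
\]
and $\cP(\Phi)$ counts the nonzero entries of all $W_i$ and $b_i$. For real $n,H\geq1$, we let $\cN(n,H)$ be the set of real-valued realizations of networks with $\cP\leq n$ and $\cH\leq H$.
\end{definition}

For example, constants belong to $\cN(1,1)$. Since $|a|=\sigma(a)+\sigma(-a)$, the function $x\mapsto|x-y|_1=\sum_j|x_j-y_j|$ on $\R^3$ belongs to $\cN(18,1)$.

\subsection{DNN algebra}

\begin{lemma}[Sums and maxima]\label{lem:algebra}
Let $h,h_1,\dots,h_m\in\cN(n,H)$ have the same domain. The following hold with an absolute constant $C$.
\begin{enumerate}
\item Dilating and translating the input of $h$, fixing some inputs, adding unused inputs, or multiplying $h$ by a constant gives a function in $\cN(2n,H)$.
\item Every linear combination of the $h_i$ belongs to $\cN(Cmn,H+1)$.
\item The functions $\max_ih_i$ and $\min_ih_i$ belong to $\cN(Cmn,H+1+\lceil\log_2m\rceil)$.
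\end{enumerate}
\end{lemma}

\begin{proof}
(1) Only the first or last affine map changes. No nonzero weight is created, and a new nonzero bias can appear only in a nonzero row of $W_1$.

(2) We may assume that $H$ is an integer with $H\leq n$, since a network with more than $n$ hidden layers has a zero matrix $W_i$ and realizes a constant. Replace the output of the $i$th network by the pair $\sigma(h_i),\sigma(-h_i)$, and copy this pair forward to hidden layer $H+1$. The result has at most $2n+2H\leq4n$ parameters. Place these networks side by side and use $h_i=\sigma(h_i)-\sigma(-h_i)$.

(3) Repeat some $h_i$ so that $m$ is a power of two. Continue the construction in (2) along a binary tree, using $\max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)$. Each level costs one layer and each node at most $12$ weights. Minima follow by changing signs.
\end{proof}

\begin{lemma}[Affine pieces]\label{lem:pieces}
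Let $h\in\cN(n,H)$ be defined on $\R^3$. There is a family of at most $2^n$ planes such that $h$ is affine on each component of the complement of their union.
\end{lemma}

\begin{proof}
At most $n$ hidden neurons have a nonzero incoming weight, and the others are constant. Number the former layer by layer. If at each of the first $k-1$ of them we replace $\sigma$ by the identity or by zero, the input of the $k$th becomes an affine function of $x$. All such choices produce at most $\sum_{k\leq n}2^{k-1}\leq2^n$ affine functions. Take the zero sets of the nonconstant ones. On a component of the complement, none of these functions changes sign. By induction on $k$, the input of the $k$th neuron agrees there with one of them, so $\sigma$ acts on it as the identity or as zero throughout the component.
\end{proof}

\subsection{Uniform sampling of DNNs}

\begin{lemma}[Sampling]\label{lem:sample}
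Let $\zeta$ be a random point of a compact metric space $S$. Let $\psi:S\times\R^3\to[-L,L]$ be continuous, with $\psi(z;\cdot)\in\cN(n,H)$ for all $z\in S$. For every integer $M\geq1$ there are $z_1,\dots,z_M\in S$ such that
\[
\sup_{x\in Q}\Big|\frac1M\sum_{i=1}^M\psi(z_i;x)-\E\,\psi(\zeta;x)\Big|\leq8L\sqrt{\frac{n+\log M}{M}} .
\]
\end{lemma}

\begin{proof}
Let $\zeta_i,\zeta_i'$ be copies of $\zeta$ and let $\kappa_i$ be uniform random signs, all independent. Exchanging $\zeta_i$ and $\zeta_i'$ preserves the joint law. With Jensen's inequality, this gives
\begin{equation}\label{eq:sym}
\E\sup_{x\in Q}\Big|\sum_{i}\big(\psi(\zeta_i;x)-\E\psi(\zeta;x)\big)\Big|
\leq\E\sup_{x\in Q}\Big|\sum_{i}\kappa_i\big(\psi(\zeta_i;x)-\psi(\zeta_i';x)\big)\Big|\leq2\,\E X,
\end{equation}
where $X:=\sup_{x\in Q}|\sum_i\kappa_i\psi(\zeta_i;x)|$.

Fix $\zeta_1,\dots,\zeta_M$. By Lemma \ref{lem:pieces}, at most $M2^n$ planes cut $Q$ into convex polytopes on which all the $\psi(\zeta_i;\cdot)$ are affine. For every choice of signs, the supremum $X$ is therefore attained in the set $V$ of vertices of these polytopes. Each vertex is determined by three planes, taken from these and the six faces of $Q$. Hence $|V|\leq(M2^n+6)^3\leq(4M2^n)^3$, and $\log(2|V|)\leq7(n+\log M)$.

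Write $\E_\kappa$ for the average over the signs. Since $\cosh a\leq e^{a^2/2}$, for every $\lambda>0$ we have
\[
e^{\lambda\E_\kappa X}\leq\E_\kappa e^{\lambda X}\leq2\sum_{x\in V}\prod_{i=1}^M\cosh\big(\lambda\psi(\zeta_i;x)\big)\leq2|V|\,e^{\lambda^2ML^2/2}.
\]
Optimizing in $\lambda$ gives $\E_\kappa X\leq L\sqrt{2M\log(2|V|)}\leq4L\sqrt{M(n+\log M)}$. Insert this in \eqref{eq:sym}, divide by $M$, and choose an outcome at which the error does not exceed its mean.
\end{proof}

\section{Universal approximation: linear and nonlinear waves}\label{app:proof}

We now prove Theorem \ref{thm:main}. The constants $C$ and $C_0$ depend only on $B,T,\alpha,\beta,K$, and $C$ may change from line to line. The number $\delta\in(0,1]$ is chosen in Step 4.

\subsection{Construction of the network}\

\medskip
\noindent
{\bf Step 1. Normalization.} By Remark \ref{rem:reduction} we may work in $\R^3$ with final time $1$; the letter $d$ keeps its original value. Take the networks of Assumptions \ref{ass} with accuracy $\delta/(1+T)^2$, lift and rescale them in the same way as the data, and truncate their outputs to $[-K,K]$. Truncation does not increase the error, since now $|f|,|c|\leq K$. By Lemma \ref{lem:algebra} we obtain $\tilde f,\tilde c\in\cN(n,H)$, bounded everywhere by $K$, such that
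\begin{equation}\label{eq:data}
|f(x)-\tilde f(x)|\leq\delta,\qquad|c(s,x)-\tilde c(s,x)|\leq\delta\qquad(|x|\leq2,\ 0\leq s\leq1),
\end{equation}
where
\begin{equation}\label{eq:nH}
n=Cd^p\delta^{-\alpha}\geq\delta^{-2},\qquad H=Cd^p\delta^{-\beta}.
\end{equation}
Since $U(0)=0$, we may fix $t\in(0,1]$.

\medskip
\noindent
{\bf Step 2. Freezing.} For $y\in Q$, $(r,\omega)\in[0,t]\times\Sph$ and $x\in\R^3$, define
\[
\psi_y(r,\omega;x):=t\,\tilde f(x+t\omega)+t\,r\,G\big(U(t-r,y+r\omega)\big)\,\tilde c(t-r,x+r\omega).
\]
This function is continuous and bounded by $2K^2$. The factor containing $U$ does not depend on $x$, so $\psi_y(r,\omega;\cdot)\in\cN(Cn,H+1)$ by Lemma \ref{lem:algebra}. For $|x|\leq1$, we compare with \eqref{eq:rep} using \eqref{eq:K} and \eqref{eq:data}, and then apply Lemma \ref{lem:freeze} conditionally on $\tau$:
\begin{equation}\label{eq:frozen}
\begin{aligned}
\big|U(t,x)-\E\,\psi_y(\tau,Z;x)\big|
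&\leq(1+K)\delta+K^2\,\E\Big[\tau\,\big|U(t-\tau,x+\tau Z)-U(t-\tau,y+\tau Z)\big|\Big]\\
&\leq C\delta+C|x-y|^{1/2}.
\end{aligned}
\end{equation}

\medskip
\noindent
{\bf Step 3. Sampling.} Let $M=\lceil n\delta^{-2}\rceil$. By \eqref{eq:nH}, $\log M\leq\log(2n^2)\leq2n$. For each $y\in Q$, Lemma \ref{lem:sample} gives an average $\phi_y$ of $M$ functions $\psi_y(r_i,\omega_i;\cdot)$ such that
\[
|\phi_y(x)-\E\,\psi_y(\tau,Z;x)|\leq C\delta\qquad(x\in Q).
\]
We combine this with \eqref{eq:frozen} and the inequality $C|x-y|^{1/2}\leq C^2\delta+\delta^{-1}|x-y|_1$. The result is
\begin{equation}\label{eq:local}
|U(t,x)-\phi_y(x)|\leq C_0\delta+\delta^{-1}|x-y|_1\qquad(|x|\leq1,\ y\in Q).
\end{equation}

\medskip
\noindent
{\bf Step 4. Gluing.} Let $Y=Q\cap\delta^2\mathbb Z^3$, and define
\[
\phi(x):=\max_{y\in Y}\big(\phi_y(x)-\delta^{-1}|x-y|_1\big).
\]
Let $|x|\leq1$. By \eqref{eq:local}, every term in the maximum is at most $U(t,x)+C_0\delta$. Rounding the coordinates of $x$ toward zero gives $y\in Y$ with $|x-y|_1\leq3\delta^2$. By \eqref{eq:local} again, the term for this $y$ is at least $U(t,x)-(C_0+6)\delta$. With $\delta=\varepsilon/(C_0+6)$ we conclude that
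\[
\sup_{|x|\leq1}|U(t,x)-\phi(x)|\leq\varepsilon .
\]

\subsection{Computation of DNN parameters}

By Lemma \ref{lem:algebra}(2), each term in the maximum belongs to $\cN(CMn,H+3)$. There are $|Y|\leq27\delta^{-6}$ terms, and $M\leq2n\delta^{-2}$. Lemma \ref{lem:algebra}(3) then gives
\[
\phi\in\cN\big(Cn^2\delta^{-8},\ H+C\log(2/\delta)\big).
\]
Finally, we set the last $3-d$ inputs to zero and replace $x$ by $x/T$, using Lemma \ref{lem:algebra}(1). The resulting network satisfies \eqref{eq:error}. By \eqref{eq:nH} and the choice of $\delta$, it also satisfies \eqref{eq:cost}. Theorem \ref{thm:main} is proved. \qed

\end{document}
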